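\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Etrc}{E_{\mathrm{trc}}}

\begin{document}
\title{An Elementary Proof of the Lagrange--Dual Lower Bound\\
to the Error Exponent of the Typical Random Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self--contained proof is given for Merhav's five--parameter lower
bound to the error exponent of the typical random code. The setting is the
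original one: a discrete memoryless channel, the i.i.d.\ ensemble, and a
mismatched stochastic likelihood decoder. The decoding metric may have zeros,
provided that it is positive on every possible transition, as is needed for the
decoder to be defined. The proof rests on Jensen's inequality, the
subadditivity of fractional powers, and a pigeonhole argument. It needs no
method of types, no concentration estimate and no Lagrange duality. The same
argument gives a four--parameter bound that holds at every block length and
involves no minimization.
\end{abstract}

\section{Introduction}

The error exponent of the typical random code (TRC) is obtained by averaging
the logarithm of the error probability over a code ensemble. It was found for
the binary symmetric channel by Barg and Forney \cite{BF02} and studied for
general discrete memoryless channels (DMCs) by Nazari {\it et al.}\
\cite{NAP14}. Merhav \cite{trc} determined it for fixed composition codes and a
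wide class of stochastic decoders, in the form of nested optimizations over
probability distributions. Fluctuations around this exponent were later
investigated in \cite{TMWG} and \cite{TCFG}.

In \cite[Theorem 2]{dual}, Merhav gave a Gallager--style lower bound for the
i.i.d.\ ensemble under mismatched stochastic decoding. It has five scalar
parameters, and one formula covers both the low rates, where errors are
essentially pairwise, and the high rates, where the wrong codewords act
collectively. Its derivation is indirect. The type--based analysis of
\cite{trc}, which relies on a concentration result of \cite{gld}, is first
adapted to the i.i.d.\ ensemble, and the outcome is then dualized.

The earlier work closest to this note is that of Cocco, Guill\'en i F\`abregas
and Font--Segura \cite{CGF}. They bound fractional moments of the error
probability directly, for general channels and pairwise independent codewords,
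under maximum likelihood or mismatched decoding. Their bound is the larger of
two separately derived exponents, one of expurgated type and one of random
coding type, rather than the five--parameter formula.

Here we prove the five--parameter formula directly, over the whole range of its
parameters, whenever the decoder of \cite{dual} is well defined. The main
difficulty is the factor that represents the collective effect of the wrong
codewords. The original argument obtains it by showing that their total score
is large with overwhelming probability. We show that this fact is not needed.
It is enough to compare the scores with a deterministic threshold, and if the
threshold is suitably chosen, the cost of doing so is absorbed by one
application of Jensen's inequality.

Some of the ingredients are classical. Output--dependent thresholds go back to
Fano \cite{Fano61} and Gallager (see the survey \cite{SS02}). Fractional
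moments are the tool of Gallager's expurgated bound
\cite[Sect.\ 5.7]{Gallager68}. They were applied to typical codes in
\cite{trc}, \cite{dual} and \cite{CGF}, and the use of two nested fractional
powers appears in \cite{trc}. What is added here is the absorption inequality
(\ref{absorb}), together with an iterative choice of thresholds that accounts
for the minimization in the formula.

Section \ref{nab} describes the setting and the existing proof. Section
\ref{mrd} states the result and explains the idea, and Section \ref{proof}
contains the complete proof.

\section{Notation and Background}
\label{nab}

\subsection{Notation}

We mostly keep the notation of \cite{dual}. Boldface letters are vectors of
length $n$, the expectation operator is $\bE$, and $\calI\{\cdot\}$ is an
indicator. A distribution or a channel with vector arguments means its
memoryless extension, as in $W(\by|\bx)=\prod_{i=1}^nW(y_i|x_i)$. We set
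$0^0=1$ and $\ln 0=-\infty$. Terms carrying a factor $W(y|x)=0$ are omitted
from all sums. By {\it subadditivity} we mean the inequality
$(\sum_ic_i)^r\le\sum_ic_i^r$, for $c_i\ge0$ and $0<r\le1$.

\subsection{Background}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$, and let $P$ be a
distribution on $\calX$. After deleting unused input letters, we may take $P$
to be positive. The code $\calC_n=\{\bX_0,\ldots,\bX_{M-1}\}$ consists of
independent codewords, each distributed according to $P(\bx)=\prod_iP(x_i)$.
Its size may be $M=\lceil e^{nR}\rceil$, or any other sequence with
$\frac1n\ln M\to R\ge0$. We write
\begin{equation}
\kappa_n=1+Me^{-nR},\qquad\mbox{so that}\qquad \ln\kappa_n=o(n).
\end{equation}

The generalized likelihood decoder (GLD) \cite{gld} considered in \cite{dual}
is specified by a second channel $\tW$ and a number $\beta>0$. We call
$\tW(\by|\bx)$ the {\it score} of $\bx$. On receiving $\by$, the GLD outputs
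message $m$ with probability
\begin{equation}
\label{gld}
\frac{\tW^\beta(\by|\bx_m)}{\sum_{k=0}^{M-1}\tW^\beta(\by|\bx_k)}.
\end{equation}
This rule is defined with probability one if and only if
\begin{equation}
\label{support}
\tW(y|x)>0\quad\mbox{whenever}\quad W(y|x)>0.
\end{equation}
Indeed, under (\ref{support}) the transmitted codeword has a positive score. If
(\ref{support}) fails at $(x,y)$, then with positive probability all codewords
equal $(x,\ldots,x)$ and the output is $(y,\ldots,y)$, so that (\ref{gld})
reads $0/0$. Condition (\ref{support}) is thus implicit in \cite{dual}, and it
is assumed throughout.

For $\calG\subseteq\calY^n$, the probability that the output falls in $\calG$
and is decoded incorrectly is
\begin{equation}
\Pe(\calC_n,\calG)=\frac1M\sum_{m=0}^{M-1}\sum_{\by\in\calG}W(\by|\bX_m)\,
\frac{\sum_{m'\ne m}\tW^\beta(\by|\bX_{m'})}{\sum_{k}\tW^\beta(\by|\bX_k)}.
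\end{equation}
The error probability is $\Pe(\calC_n)=\Pe(\calC_n,\calY^n)$, and the TRC
exponent is
\begin{equation}
\Etrc(R,P)=\liminf_{n\to\infty}\left[-\frac{\bE\ln\Pe(\calC_n)}{n}\right].
\end{equation}
Using the lower limit spares us any assumption that the limit exists.

For comparison, the existing proof of the lower bound has four stages.
\begin{enumerate}
\item The total score of the wrong codewords is bounded from below, for all $m$
and $\by$ at once, outside a double--exponentially unlikely set of codes
\cite{gld}, \cite{trc}.
\item The sum over $\by$ is evaluated by the method of types \cite{trc}.
\item Moments of the number of codeword pairs of each joint type are estimated,
which takes four cases for the i.i.d.\ ensemble \cite{dual}.
\item The resulting optimizations over distributions are dualized, with
repeated use of the minimax theorem \cite{dual}.
\end{enumerate}
None of these results is used below.

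\section{Main Result and Discussion}
\label{mrd}

\subsection{Main Result}

For $\sigma,\tau\ge0$ and $\lambda>0$, let
\begin{equation}
\label{K}
K_\lambda(x,x')=\sum_{y\in\calY}W(y|x)\,
\frac{\tW^{\sigma+\tau}(y|x')}
{\tW^\sigma(y|x)\big[\sum_{\tilde x}P(\tilde x)\tW^{1/\lambda}(y|\tilde x)\big]^{\lambda\tau}},
\end{equation}
and let $K_0$ be the limit as $\lambda\downarrow0$. For $1\le\rho\le\zeta$, let
\begin{equation}
\label{F}
F_{\sigma,\tau}(\lambda,\rho,\zeta)=
-\zeta\ln\Bigg\{\sum_{x}P(x)\bigg[\sum_{x'}P(x')K_\lambda^{1/\rho}(x,x')\bigg]^{\rho/\zeta}\Bigg\}
-(\zeta+\rho-1-\lambda\tau)R.
\end{equation}
The following statement is \cite[Theorem 2]{dual}, with $1+\theta$ renamed
$\rho$.

\begin{theorem}
\label{main}
In the setting of Section \ref{nab}, for every $R\ge0$ and $\beta>0$,
\begin{equation}
\label{bound}
\Etrc(R,P)\ge\sup_{0\le\sigma\le\beta}\ \sup_{0\le\tau\le\beta-\sigma}\
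\inf_{\lambda\ge0}\ \sup_{\rho\ge1}\ \sup_{\zeta\ge\rho}\
F_{\sigma,\tau}(\lambda,\rho,\zeta).
\end{equation}
\end{theorem}

The proof also shows that one particular value of $\lambda$ may always be used,
whether or not it is the minimizer.

\begin{proposition}
\label{finite}
In the same setting, let $\sigma,\tau\ge0$, $0<\sigma+\tau\le\beta$ and
$1\le\rho\le\zeta$. Then for every $n$,
\begin{equation}
-\frac{\bE\ln\Pe(\calC_n)}{n}\ge
F_{\sigma,\tau}\Big(\frac{\rho}{\sigma+\tau},\rho,\zeta\Big)-\frac{2\zeta\ln\kappa_n}{n}.
\end{equation}
\end{proposition}

\subsection{Discussion}

The parameter $\lambda$ enters (\ref{F}) only through the quantity
\begin{equation}
\label{S}
S_\lambda(\by)=\Big[e^{nR}\,\bE\,\tW^{1/\lambda}(\by|\bX)\Big]^\lambda
=e^{n\lambda R}\prod_{i=1}^n\Big[\sum_xP(x)\tW^{1/\lambda}(y_i|x)\Big]^\lambda,
\end{equation}
where $\bX$ is a random codeword. As explained in \cite{dual}, its minimum over
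$\lambda$ represents the typical best score among the wrong codewords. Proving
that such a score is actually reached requires a large deviations lower bound.

We use $S_\lambda(\by)$ as a threshold without asking whether any codeword
reaches it. The price is one extra term in the union bound, which depends on
the transmitted codeword alone. The pairwise terms of the union bound are
averaged after being raised to the power $1/\rho$. When
$\lambda=\rho/(\sigma+\tau)$, definition (\ref{S}) is exactly the normalization
under which the extra term, raised to the same power, is at most $e^{nR}$ times
an averaged pairwise term. Since there are about $e^{nR}$ pairwise terms
already, the exponent is unaffected. This gives Proposition \ref{finite}.

In Theorem \ref{main} the dependence goes the other way, as $\rho$ is chosen
after $\lambda$. We therefore alternate: given $\lambda$ we choose $\rho$, and
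then take $\rho/(\sigma+\tau)$ as the next $\lambda$. The thresholds, truncated
from below, start at no more than $e^{nR}$ and stay above a fixed exponential.
Hence they cannot keep dropping by a factor of $e^{n\epsilon}$, and every $\by$
is handled within a bounded number of steps.

To illustrate Proposition \ref{finite}, consider the matched case $\tW=W$, and
let $E_{\mathrm{x}}$ and $E_0$ be Gallager's functions \cite{Gallager68}. The
following two parameter choices are taken from \cite{dual}.
\begin{enumerate}
\item {\it Low rates.} For $\beta\ge\frac12$, the choice $\sigma=\frac12$,
$\tau=0$, $\zeta=\rho$ gives the exponent $E_{\mathrm{x}}(\rho)-(2\rho-1)R$.
\item {\it High rates.} For $0\le\varrho\le1$ and $\beta\ge\frac1{1+\varrho}$,
take $\sigma=\frac{\varrho}{1+\varrho}$, $\tau=\frac{1-\varrho}{1+\varrho}$ and
$\rho=\zeta=1$. Then $\lambda=\rho/(\sigma+\tau)=1+\varrho$, and the exponent is
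$E_0(\varrho)-\varrho R$. In \cite{dual}, this $\lambda$ is found as a
stationary point, and its global minimality is assumed, or verified under a
symmetry condition. Proposition \ref{finite} justifies the substitution without
either.
\end{enumerate}

Finally, the proof uses only pairwise independence of the codewords. Of the
decoder, it uses only that when $m$ is sent, $m'$ is output with probability at
most $[\tW(\by|\bx_{m'})/\tW(\by|\bx_m)]^{\sigma+\tau}$. It therefore also
covers the deterministic maximum--score decoder ($\beta=\infty$), with any rule
for breaking ties.

\section{Proof}
\label{proof}

Fix $\sigma,\tau\ge0$ with $\gamma=\sigma+\tau\le\beta$, and write $F$ for
$F_{\sigma,\tau}$. If $\gamma=0$, then $K_\lambda\equiv1$ and
$F\le0\le\Etrc(R,P)$, so we assume $\gamma>0$. Let $w$ be the smallest positive
entry of $\tW$. Every nonzero score then lies in $[w^n,1]$. For $\lambda>0$,
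define the threshold
\begin{equation}
T_\lambda(\by)=\max\{S_\lambda(\by),\,w^n\},
\end{equation}
with $S_\lambda$ as in (\ref{S}). It does not depend on the code.

\begin{lemma}
\label{lem}
Let $\lambda>0$, $1\le\rho\le\zeta$ and $\epsilon\ge0$, and let
$\calG=\{\by:~T_\lambda(\by)\le e^{n\epsilon}\,T_{\rho/\gamma}(\by)\}$. Then
\begin{equation}
\label{moment}
\bE\,\Pe^{1/\zeta}(\calC_n,\calG)\le
\kappa_n^2\,e^{-n[F(\lambda,\rho,\zeta)-\tau\epsilon]/\zeta}.
\end{equation}
\end{lemma}

\noindent{\it Proof.} Write $t(\by)=T_{\rho/\gamma}(\by)$.

\medskip\noindent{\it Step 1: A union bound with a threshold.}
Fix a code, a message $m$, and $\by$ with $W(\by|\bx_m)>0$. Let $p$ be the
conditional probability of error, and put
\[
q_k=\tW(\by|\bx_k),\qquad t=t(\by),\qquad u=\sum_{m'\ne m}(q_{m'}/t)^\gamma.
\]
The GLD outputs $m'$ with probability at most
$\min\{1,(q_{m'}/q_m)^\beta\}\le(q_{m'}/q_m)^\gamma$, so
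$p\le(t/q_m)^\gamma u$. Since $p\le1$ and $0\le\sigma/\gamma\le1$,
\[
p\le p^{\sigma/\gamma}\le(t/q_m)^\sigma\max\{1,u\}.
\]
If $t=w^n$, then either $u\ge1$, or all wrong scores vanish and $p=0$. In all
cases, therefore,
\begin{equation}
\label{pointwise}
p\le(t/q_m)^\sigma\big(\calI\{t>w^n\}+u\big).
\end{equation}
Let $V(\bx,\by)=W(\by|\bx)[t(\by)/\tW(\by|\bx)]^\sigma$, and define
\[
a(\bx)=\sum_{\by\in\calG}V(\bx,\by)\,\calI\{t(\by)>w^n\},\qquad
b(\bx,\bx')=\sum_{\by\in\calG}V(\bx,\by)\bigg[\frac{\tW(\by|\bx')}{t(\by)}\bigg]^\gamma.
\]
Averaging (\ref{pointwise}) over the message and the output gives
\begin{equation}
\label{union}
\Pe(\calC_n,\calG)\le\frac1M\sum_mU_m,\qquad
U_m=a(\bX_m)+\sum_{m'\ne m}b(\bX_m,\bX_{m'}).
\end{equation}

\medskip\noindent{\it Step 2: Absorbing the extra term.}
Let $h(\bx)=\bE\,b^{1/\rho}(\bx,\bX)$, where $\bX$ is a random codeword. We
claim that
\begin{equation}
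\label{absorb}
a^{1/\rho}(\bx)\le e^{nR}\,h(\bx).
\end{equation}
We may assume $a(\bx)>0$. Then
$\mu(\by)=V(\bx,\by)\calI\{t(\by)>w^n\}/a(\bx)$ is a probability distribution
on $\calG$. On its support $t=S_{\rho/\gamma}$, which by (\ref{S}) means that
$\bE\{[\tW(\by|\bX)/t(\by)]^{\gamma/\rho}\}=e^{-nR}$. By the concavity of
$v\mapsto v^{1/\rho}$,
\[
\frac{h(\bx)}{a^{1/\rho}(\bx)}
\ge\bE\Bigg\{\bigg(\sum_{\by\in\calG}\mu(\by)\bigg[\frac{\tW(\by|\bX)}{t(\by)}\bigg]^\gamma\bigg)^{1/\rho}\Bigg\}
\ge\sum_{\by\in\calG}\mu(\by)\,\bE\Bigg\{\bigg[\frac{\tW(\by|\bX)}{t(\by)}\bigg]^{\gamma/\rho}\Bigg\}
=e^{-nR}.
\]

\medskip\noindent{\it Step 3: Averaging over the code.}
By subadditivity, pairwise independence and (\ref{absorb}),
\[
\bE\{U_m^{1/\rho}\,|\,\bX_m\}\le a^{1/\rho}(\bX_m)+(M-1)h(\bX_m)\le\kappa_ne^{nR}h(\bX_m).
\]
Apply subadditivity to (\ref{union}), and then the conditional Jensen
inequality with the power $\rho/\zeta\le1$. As $M\le\kappa_ne^{nR}$, we obtain
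\begin{align}
\bE\,\Pe^{1/\zeta}(\calC_n,\calG)
&\le M^{-1/\zeta}\sum_m\bE\Big\{\big(\bE\{U_m^{1/\rho}\,|\,\bX_m\}\big)^{\rho/\zeta}\Big\}\nonumber\\
&\le(\kappa_ne^{nR})^{(\zeta+\rho-1)/\zeta}\;\bE\,h^{\rho/\zeta}(\bX).
\label{avg}
\end{align}
The threshold enters $b$ through the factor
$t^{\sigma-\gamma}(\by)=t^{-\tau}(\by)$, and on $\calG$ we have
$t(\by)\ge e^{-n\epsilon}S_\lambda(\by)$. Substituting this bound, extending
the sum to all of $\calY^n$, and using the product form in (\ref{S}) gives
\[
b(\bx,\bx')\le e^{n\tau(\epsilon-\lambda R)}\prod_{i=1}^nK_\lambda(x_i,x_i').
\]
The letters of a codeword are i.i.d., and so
\[
\bE\,h^{\rho/\zeta}(\bX)\le e^{n\tau(\epsilon-\lambda R)/\zeta}
\Bigg\{\sum_xP(x)\bigg[\sum_{x'}P(x')K_\lambda^{1/\rho}(x,x')\bigg]^{\rho/\zeta}\Bigg\}^n.
\]
Inserting this in (\ref{avg}), and noting that $\kappa_n\ge1$ and
$(\zeta+\rho-1)/\zeta\le2$, proves (\ref{moment}). \hfill$\Box$

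\bigskip
To pass from moments to logarithms, we use Jensen's inequality once more:
\begin{equation}
\label{log}
\bE\ln\Pe(\calC_n)\le z\ln\bE\,\Pe^{1/z}(\calC_n),\qquad z>0.
\end{equation}

\medskip\noindent{\it Proof of Proposition \ref{finite}.}
In Lemma \ref{lem} take $\lambda=\rho/\gamma$ and $\epsilon=0$, so that
$\calG=\calY^n$, and apply (\ref{log}) with $z=\zeta$. \hfill$\Box$

\bigskip\noindent{\it Proof of Theorem \ref{main}.}
Fix a real number $L<\inf_{\lambda\ge0}\sup_{1\le\rho\le\zeta}F(\lambda,\rho,\zeta)$,
a number $\epsilon>0$, and a positive integer $J$ with
$J\epsilon\ge R+\ln(1/w)$. Start from $\lambda_0=1$. For $j=0,\ldots,J-1$,
choose $1\le\rho_j\le\zeta_j$ such that
\[
F(\lambda_j,\rho_j,\zeta_j)\ge L,\qquad\mbox{and set}\qquad\lambda_{j+1}=\rho_j/\gamma.
\]
These choices do not depend on $n$. The sets
\[
\calG_j=\{\by:~T_{\lambda_j}(\by)\le e^{n\epsilon}\,T_{\lambda_{j+1}}(\by)\},
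\qquad j=0,\ldots,J-1,
\]
cover $\calY^n$. Indeed, $T_{\lambda_0}\le e^{nR}$ because no score exceeds 1,
so a vector $\by$ outside all of them would satisfy
\[
e^{nR}\ge T_{\lambda_0}(\by)>e^{nJ\epsilon}\,T_{\lambda_J}(\by)\ge e^{nJ\epsilon}w^n\ge e^{nR},
\]
which is impossible. Let $z=\max_j\zeta_j$. By subadditivity, Jensen's
inequality with the powers $\zeta_j/z\le1$, and Lemma \ref{lem} applied to each
$(\lambda_j,\rho_j,\zeta_j)$,
\begin{equation}
\bE\,\Pe^{1/z}(\calC_n)\le
\sum_{j=0}^{J-1}\Big[\bE\,\Pe^{1/\zeta_j}(\calC_n,\calG_j)\Big]^{\zeta_j/z}
\le J\kappa_n^2\,e^{-n(L-\tau\epsilon)/z}.
\end{equation}
Now (\ref{log}) yields
\[
-\frac{\bE\ln\Pe(\calC_n)}{n}\ge L-\tau\epsilon-\frac{z\ln(J\kappa_n^2)}{n},
\]
and the last term vanishes as $n\to\infty$. Thus
$\Etrc(R,P)\ge L-\tau\epsilon$. Letting $\epsilon\downarrow0$ and taking the
supremum over $L$, $\tau$ and $\sigma$ gives (\ref{bound}). \hfill$\Box$

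\end{document}
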